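# Robust equivariant functional regression with a nonsmooth scale: uniform rates and a Mellin exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain uniform almost complete rates for equivariant local M-estimators of a Hölder regression function, with functional covariates and symmetric errors. The unknown scale function need not be continuous, bounded or bounded away from zero. We only require it to be at most $t$ on a fraction $p$ of each small ball. The stochastic error is then bounded as for a sample of size $np^\kappa$ with scale $t$, provided that the resulting local sample size exceeds a multiple of $\log n$. One may take $\kappa=2$ in general and $\kappa=4/3$ for unimodal errors. For a Lipschitz error density, the first zero of a Mellin transform gives a critical exponent in $[4/3,2]$. Under Fisher information conditions and for small ball probabilities of power order, minimax lower bounds over explicit classes of scale functions show that this exponent cannot be reduced.

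*MSC:* 62G35, 62G08, 62C20

*Keywords:* Functional data; Heteroscedasticity; Minimax rates; Redescending scores; Robust estimation

## 1. Introduction

When a real response is regressed on a curve, the precision of the response often varies with the curve. Nonparametric methods for such data use a semi-metric $d$ chosen to make the regression function $g$ smooth (Ferraty and Vieu, 2006). The scale function $\sigma$ need not be smooth for the same semi-metric. For instance, $g$ may depend on a few principal components while $\sigma$ depends on the whole trajectory.

Uniform rates for functional kernel estimators were obtained by Ferraty et al. (2010), and local M-estimators with known scale were studied by Azzedine et al. (2008). Boente and Vahnovan (2015) treated an unknown scale. Their Theorem 4.4 bounds the uniform error over a compact set $S$ by
$$
O_{a.co.}\left(h^{\min(\eta_g,\eta_\sigma)}+\sqrt{\frac{\psi_S(\log n/n)}{n\phi(h)}}\right). \tag{1}
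$$
Here $\eta_g,\eta_\sigma$ are the Hölder orders of $g$ and $\sigma$, $\phi$ is the small ball function and $\psi_S$ is the entropy of $S$. Their scale estimator must stay between two positive constants. Entropy conditions also appear in the later work of Mebsout et al. (2020) and Birke and Greger (2025). Rough noise levels are allowed by Chichignoud and Lederer (2014), for pointwise estimation with Euclidean covariates and bounded scale, and by Baraud and Maillard (2025), for an integrated loss.

The closest results on unrestricted scales concern the estimation of a single location (Chierichetti et al., 2014; Pensia et al., 2022; Devroye et al., 2023). Suppose that a fraction $p$ of $m$ Gaussian observations have variance at most one and that $mp^{4/3}$ is large. Liang and Yuan (2020) proved a lower bound of order $(mp^{4/3})^{-1/2}$, which Compton and Valiant (2024) attained up to logarithmic factors. Related developments include Compton and Valiant (2025) and Wang and Gao (2026) on adaptation under shape restrictions, and Compton and Schramm (2026) on linear regression.

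In this paper, the errors are symmetric and we assume only that $\sigma\le t$ on a fraction $p$ of each ball of radius $h$ centred in $S$. We construct new equivariant estimators whose uniform error is
$$
O_{a.co.}\left(h^{\eta_g}+t\sqrt{\frac{\log n}{n\phi(h)\,p^{\kappa}}}\right) \tag{2}
$$
whenever the square root is below a small constant. They use neither $t$ nor $p$. Under the hypotheses leading to (1), we may take $t$ constant and $p=1$, which removes both $\eta_\sigma$ and the entropy. Letting $p\to0$ allows nearly all local responses to be arbitrarily imprecise. Letting $t\to0$ can give polynomially faster rates, even for Gaussian or Cauchy errors.

Our main contribution is to identify the exponent $\kappa$, which would be $1$ if $\sigma$ were known. The Gaussian value $4/3$ is attained for every symmetric unimodal density, with no further logarithmic factor. It is not attainable for all symmetric laws. For a smooth error density, the critical exponent is determined by a zero of a Mellin transform, and it takes every value in $[4/3,2)$ already among mixtures of two normal laws. To our knowledge, this dependence has not been observed before, even in the location problem. The lower bounds hold for small ball probabilities of power order, in the ranges stated in Theorem 4.2.

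Section 2 introduces the model and the exponent, and Section 3 defines the estimators. The rates, their optimality and some examples are given in Section 4. The proofs are in Appendix A.

## 2. Basic definitions and notation

Let $(\mathcal H,d)$ be a semi-metric space, with a $\sigma$-field for which all the maps $d(x,\cdot)$ are measurable. Closed balls are denoted by $B(x,h)$, and $S\subset\mathcal H$ is a fixed measurable set. We observe $n\ge3$ independent copies $(Y_i,X_i)$ of a pair satisfying
$$
Y=g(X)+U,\qquad U=\sigma(X)u. \tag{3}
$$
The functions $g:\mathcal H\to\mathbb R$ and $\sigma:\mathcal H\to[0,\infty)$ are measurable. The error $u$ is independent of $X$, and its distribution $F_0$ is symmetric about $0$. No moments are required. As usual, $T_n=O_{a.co.}(v_n)$ means that $\sum_n\mathbb P(|T_n|>Cv_n)<\infty$ for some $C$. The letters $c,C$ denote positive constants that may change from line to line.

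We call $F_0$ *unimodal* if it has a density that is nonincreasing on $(0,\infty)$. When $F_0$ has a Lipschitz density $f$, unimodal or not, consider the Mellin transform
$$
D(\lambda)=\int_0^\infty\frac{f(0)-f(v)}{v^{1+\lambda}}\,dv,\qquad 0<\lambda<1,
$$
which is a smooth function of $\lambda$. Define
$$
\beta_0=\inf\Big(\{0<\lambda<\tfrac12: D(\lambda)\le0\}\cup\{\tfrac12\}\Big),\qquad \kappa_0=\frac{2}{1+\beta_0}. \tag{4}
$$
If $f(0)=0$, then $\beta_0=0$. Otherwise $D(0+)=+\infty$, so $\beta_0$ is the first zero of $D$, truncated at $1/2$.

We call $F_0$ *exceptional* if either $\beta_0=1/2$ and $D(1/2)=0$, or $0<\beta_0<1/2$ and $D'(\beta_0)=0$. A unimodal Lipschitz density has $D>0$, so it is not exceptional and $\kappa_0=4/3$.

## 3. The robust equivariant estimators

A *score* is an odd function $\psi:\mathbb R\to[-1,1]$ that is nonnegative and monotone on $(0,\infty)$. We use Huber's score $\psi_H(y)=\max\{-1,\min(1,y/2)\}$ and the redescending scores
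$$
\psi_Z(y)=\operatorname{sgn}(y)\,\mathbb P(Z>|y|),
$$
where $Z$ is a positive random variable. In particular, $\psi_4(y)=\operatorname{sgn}(y)\mathbb I_{\{|y|<4\}}$. Let $V_\beta$ be a Pareto variable, with $\mathbb P(V_\beta>v)=v^{-\beta}$ for $v\ge1$, and let $\mathsf N$ be an independent standard normal variable. We write $\psi_{\beta,A}$ for $\psi_Z$ with $Z=V_\beta\exp(A^2+A\mathsf N)$.

An estimator is specified by a finite ordered list of scores beginning with $\psi_H$, and by a set $H_n$ of at most $n$ bandwidths. Put $A_n=(\log\log n)^{1/4}$ and $J_n=\lceil\log\log n\rceil$. The *standard list* consists of $\psi_H$, then the scores $\psi_{\beta,A_n}$ with $\beta=j2^{-J_n}\in(0,1)$, $j\in\mathbb N$, in increasing order of $\beta$, and finally $\psi_4$. It does not depend on $F_0$.

For $h\in H_n$, fix a maximal subset $S_h$ of $S$ whose points are more than $2h$ apart. It is finite under B2 below. Assign to each $x\in S$ a point $x_h\in S_h$ with $d(x,x_h)\le2h$. The *window* of $x$ at bandwidth $h$ is $\{i:X_i\in B(x_h,h)\}$. Empty windows are ignored.

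For a window of size $m$, let $\widehat P$ be the empirical distribution of its responses and put $\epsilon=4\sqrt{\log n/m}$. Define the estimating function and its tolerance by
$$
\widehat\lambda=\int\psi\Big(\frac{y-a}{s}\Big)d\widehat P(y),\qquad
\widehat\Delta=3\epsilon\int_0^1\widehat P\Big\{y:\Big|\psi\Big(\frac{y-a}s\Big)\Big|>v\Big\}^{1/2}dv+2\epsilon^2 .
$$
The quadruple $(h,\psi,s,a)$ is *significant* if $|\widehat\lambda|>\widehat\Delta$.

To obtain $\widehat g(x)$, start from $I=[\min_iY_i,\max_iY_i]$ and repeat the following steps.

1. Let $\ell$ be the length of $I$. Consider all quadruples with $h\in H_n$, $\psi$ in the list, $s\in\{2\ell,4\ell,8\ell,\dots\}$ and $a$ one of the two trisection points of $I$. Order them lexicographically, with $h$, $s$ and $a$ increasing and $\psi$ in the order of the list.
2. If $\ell=0$ or no quadruple is significant, stop and return the midpoint of $I$.
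3. Otherwise take the first significant quadruple. Replace $I$ by $I\cap[a,\infty)$ if $\widehat\lambda>0$, and by $I\cap(-\infty,a]$ if $\widehat\lambda<0$.

If the procedure never stops, $\widehat g(x)$ is the common point of the intervals.

**Remark 3.1.** (a) Replacing each $Y_i$ by $b_0+b_1Y_i$, with $b_1>0$, changes $\widehat g$ into $b_0+b_1\widehat g$. Thus equivariance holds without a preliminary scale estimator.

(b) The score $\psi_4$ is the balance statistic of Compton and Valiant (2024). Averaging it over a heavy-tailed width $Z$ is what allows us to dispense with unimodality. The preference for small bandwidths follows the idea of Lepski (1990). Working on a net is a standard device in metric spaces; see, for instance, Hanneke et al. (2021).

## 4. Main results

We use the following assumptions.

**B1.** There are $\eta,C_g,h_0>0$ such that $|g(x)-g(z)|\le C_g\,d(x,z)^\eta$ for $x\in S$ and $z\in B(x,h_0)$.

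**B2.** $\mathbb P(X\in B(x,h))\ge\phi(h)>0$ for all $x\in S$ and $h>0$.

**B3.** The sequences $h_n\to0$, $t_n>0$ and $p_n\in(0,1]$ satisfy
$$
\mathbb P\big(\sigma(X)\le t_n\mid X\in B(x,h_n)\big)\ge p_n\qquad\text{for all }x\in S.
$$

### 4.1. Uniform strong convergence rates

Write
$$
\theta_n(\kappa)=\sqrt{\frac{\log n}{n\,\phi(h_n)\,p_n^{\kappa}}}.
$$

**Theorem 4.1.** *Assume* B1 *to* B3*, let $H_n=\{h_n\}$, and consider any of the following cases.*

(a) *$F_0$ is any symmetric distribution, $\kappa=2$, and the standard list is used.*

(b) *$F_0$ is unimodal, $\kappa=4/3$, and the standard list is used.*

(c) *$F_0$ has a Lipschitz density, $\kappa>\kappa_0$, $p_n\le1/\log n$, and the standard list is used.*

(d) *$F_0$ has a Lipschitz density, and either $\kappa>\kappa_0$, or $\kappa=\kappa_0$ and $F_0$ is not exceptional. A suitable list of at most two scores, depending only on $F_0$ and $\kappa$, is used.*

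*Then there are $c,C>0$, depending only on $F_0,\kappa,C_g,\eta$, such that for all large $n$ with $\theta_n(\kappa)\le c$,*
$$
\mathbb P\Big(\sup_{x\in S}|\widehat g(x)-g(x)|>C\{h_n^\eta+t_n\theta_n(\kappa)\}\Big)\le 9n^{-2}. \tag{5}
$$
*In particular, the uniform error is $O_{a.co.}(h_n^\eta+t_n\theta_n(\kappa))$ if $\theta_n(\kappa)\le c$ eventually. In cases* (b) *and* (d)*, the same conclusion holds for any set $H_n$ of at most $n$ bandwidths that contains $h_n$.*

**Remark 4.1.** (i) Under the hypotheses of Theorem 4.4 of Boente and Vahnovan (2015), $\sigma$ is bounded near $S$. Case (a) with $p_n=1$ then gives the rate $h_n^{\eta_g}+\{\log n/(n\phi(h_n))\}^{1/2}$. Their summability assumption A9 forces $\psi_S(\log n/n)\ge c\log n$, so this rate is never slower than (1).

(ii) The setting of their Theorem 4.6 is also covered. There the conditional law of $Y$ is symmetric about $g$ and, near the compact set $S$, Hölder of order $\eta_1$ in the Kolmogorov distance. Our proof is unchanged if $\sigma(X)$ is replaced by a variable $\Sigma\ge0$ with $(X,\Sigma)$ independent of $u$, since we may condition on the pairs $(X_i,\Sigma_i)$. Take $\Sigma=|U|$ and let $u$ be a random sign.

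By compactness, there is $T$ with $\mathbb P(|Y|\le T\mid X=z)\ge3/4$ for all $z$ near $S$. Hence $|g(z)|\le T$, and B3 holds with $t_n=2T$ and $p_n=3/4$. The function $a\mapsto\mathbb E(\tanh(Y-a)\mid X=z)$ vanishes at $g(z)$, has slope at most $-c$ on $[-T,T]$, and is Hölder of order $\eta_1$ in $z$, uniformly in $a$. This gives B1 with $\eta=\eta_1$.

(iii) If $\sigma$ were known, one could discard the observations with $\sigma(X_i)>t_n$. The proof of (a) would then give $\kappa=1$.

### 4.2. Optimality of the rates

We now consider fractal-type covariates.

**B4.** $\mathbb P(X\in S)>0$ and, for some $k>0$, $ch^k\le\mathbb P(X\in B(x,h))\le Ch^k$ for all $x\in S$ and $0<h\le1$.

Fix $\eta\in(0,1]$, $\gamma\ge0$, $\alpha\in(0,\infty]$ and $c_0\in(0,1)$. Let $\mathcal M$ be the class of pairs $(g,\sigma)$ such that $|g(x)-g(z)|\le d(x,z)^\eta$ on $\mathcal H$ and
$$
\mathbb P\big(\sigma(X)\le t\mid X\in B(x,h)\big)\ge c_0h^\gamma t^\alpha,\qquad x\in S,\quad h,t\in(0,1]. \tag{6}
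$$
When $\alpha=\infty$, we set $1^\infty=1$ and impose (6) only at $t=1$. Put
$$
\delta_n(\kappa)=\Big(\frac{\log n}{n}\Big)^{\eta/\{k+\kappa\gamma+\eta\min(2,\kappa\alpha)\}} .
$$
The lower bound requires enough scale functions to be available.

**B5.** One of the following holds.

(a) $\gamma>0$ and the law of $X$ is atomless.

(b) There is a measurable $W:\mathcal H\to[0,1)$ such that $W(X)$ is uniform and independent of each event $\{X\in B(x,h)\}$.

**Theorem 4.2.** *Assume* B4.

(a) *Let $F_0$, $\kappa$ and the list be as in Theorem* 4.1(b) *or* (d)*, and let $H_n=\{2^{-j}:1\le j\le n\}$. Then, for some $C$ and all large $n$,*
$$
\sup_{(g,\sigma)\in\mathcal M}\mathbb P\Big(\sup_{S}|\widehat g-g|>C\delta_n(\kappa)\Big)\le9n^{-2}.
$$

(b) *Assume also* B5*, that $c_0$ is small enough, and that $F_0$ has a Lipschitz density with $\int(1+v^2)f'(v)^2/f(v)\,dv<\infty$. Suppose that*
$$
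\beta_0<\tfrac12\ \text{ and }\ \alpha\ge1+\beta_0,\qquad\text{or}\qquad \beta_0=\tfrac12,\ \ \alpha>\tfrac12\ \text{ and }\ \alpha\ne\tfrac32 . \tag{7}
$$
*Then, for some $c>0$,*
$$
\inf_{\widetilde g}\ \sup_{(g,\sigma)\in\mathcal M}\mathbb P\Big(\sup_S|\widetilde g-g|\ge c\,\delta_n(\kappa_0)\Big)\longrightarrow1 .
$$
*The infimum is over all estimators, including those that know $F_0$ and the law of $X$.*

Under the conditions of (b), the minimax rate is therefore exactly $\delta_n(\kappa_0)$ for every nonexceptional $F_0$. It is attained without knowing $\eta,k,\gamma,\alpha$ and, for unimodal errors, without knowing $F_0$. For exceptional laws, the theorem determines the rate up to a factor $n^{o(1)}$. Condition (7) always holds for $\alpha=\infty$. We do not claim optimality outside (7).

### 4.3. Comments on the assumptions and examples

(i) *Projection semi-metrics.* Let $X$ be a centred Gaussian element of a Hilbert space, with principal directions $e_j$ and positive eigenvalues. Let $d$ be the Euclidean distance between the first $k$ scores and $S=B(0,1)$. Then B4 holds, and B5(b) holds with $W$ a function of $\langle x,e_{k+1}\rangle$.

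For small $c_0$, condition (6) with $\gamma=0$ and $\alpha=1$ admits scales such as $|\langle x,e_{k+1}\rangle|$, which is not $d$-continuous. For Gaussian or Student errors and $k=\eta=1$, the minimax rate over this class is $(\log n/n)^{3/7}$. The bound (1), when it applies, gives at best $(\log n/n)^{1/3}$.

(ii) *Scarce precise observations.* Take $\gamma>0$ and $\alpha=\infty$, so that the scale is unrestricted outside a fraction $c_0h^\gamma$ of each ball. For nonexceptional $F_0$ and under the conditions of Theorem 4.2(b), the minimax rate is
$$
(\log n/n)^{\eta/(2\eta+k+\kappa_0\gamma)} .
$$
This includes covariates that are uniform on $S=[0,1]^k$.

(iii) *The range of $\kappa_0$.* For $F_0=\frac12N(-\mu,1)+\frac12N(\mu,1)$,
$$
\sqrt{2\pi}\,e^{\mu^2/2}D(\lambda)=\int_0^\infty\big(1-e^{-v^2/2}\cosh\mu v\big)v^{-1-\lambda}dv .
$$
The integral is positive for $0\le\mu\le1$ and decreases continuously to $-\infty$ as $\mu$ grows. It thus vanishes at a unique $\mu(\lambda)>1$.

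For $\mu>1$, the integrand changes sign once, from negative to positive, at some $v_0$. Hence $v_0^\lambda D(\lambda)$ has a negative derivative, so $D$ has at most one zero, and that zero is simple. It follows that $\kappa_0=4/3$ for $\mu\le\mu(1/2)$, and that $\kappa_0=2/(1+\lambda)$ for $\mu=\mu(\lambda)$ with $\lambda<1/2$. The only exceptional value is $\mu(1/2)$, which is numerically about $1.64$.

(iv) *Exponential-type processes.* Theorem 4.1 needs no doubling or entropy condition. Let $X$ be Brownian motion with the supremum norm and let $S$ be the Cameron–Martin unit ball. Then B2 holds with $-\log\phi(h)$ of order $h^{-2}$, while $\psi_S(\varepsilon)$ has order $1/\varepsilon$ (see Section 4.3 of Boente and Vahnovan, 2015). For $\sigma$ bounded near $S$, case (a) gives the rate $(\log n)^{-\eta/2}$. The requirement $\psi_S(\log n/n)<n\phi(h_n)/\log n$ behind (1) fails here for every $h_n\to0$.

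## Appendix A

We first prove the upper bounds. Auxiliary random variables are independent unless stated otherwise. A score $\psi$ has the *sign property* if
$$
\mathbb E\psi(\tau u+r)\ge0\qquad\text{for all }\tau\ge0,\ 0\le r\le1 .
$$
By symmetry, the expectation is then nonpositive for $-1\le r\le0$. For $\beta\in[0,1)$ and $M\ge1$, the score is *of type* $(\beta,M)$ if it has the sign property, $|\psi(y)|\le(M/|y|)^\beta$, and
$$
\mathbb E\psi(\tau u+r)\ge r/M\qquad\text{for }0\le\tau\le1/M,\ 0\le r\le1 .
$$

For any symmetric $U$ and $r\in[0,1]$,
$$
\mathbb E\psi_H(U+r)=\tfrac12\mathbb E\{\psi_H(U+r)-\psi_H(U-r)\}\ge\tfrac r2\,\mathbb P(|U|\le1). \tag{A.1}
$$
Hence $\psi_H$ is of type $(0,M)$, for some $M$ depending on $F_0$. If $u$ has a density and $Z$ has no atom in $(0,1]$, conditioning on $Z$ and using symmetry gives, for $r\in[0,1]$,
$$
\mathbb E\psi_Z(\tau u+r)=\mathbb P(|\tau u|<r)-\mathbb P(|\tau u-Z|<r). \tag{A.2}
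$$

For a window, let $\overline P$ be the average of the conditional laws of its responses given $X_1,\dots,X_n$. Define $\overline\lambda$ as $\widehat\lambda$, with $\overline P$ in place of $\widehat P$.

**Lemma A.1.** *For each nonempty window, with conditional probability at least $1-4n^{-4}$, the following holds for all scores $\psi$, all $a\in\mathbb R$ and all $s>0$:*
$$
|\widehat\lambda-\overline\lambda|\le\widehat\Delta\le3\epsilon\int_0^1\overline P\Big\{y:\Big|\psi\Big(\frac{y-a}s\Big)\Big|>v\Big\}^{1/2}dv+7\epsilon^2 . \tag{A.3}
$$

**Proof.** Let $T$ be a sum of independent Bernoulli variables, with $\mathbb ET=\mu$. Chernoff's bound and the inequality $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ give $\mathbb P(|\sqrt T-\sqrt\mu|>z)\le2e^{-z^2}$.

Choose at most $m-1$ quantiles of $\overline P$ so that each complementary open interval has mass at most $1/m$. There are at most $2m^2$ unions of consecutive pieces of the resulting partition into points and open intervals. Every interval lies between two such unions whose masses differ by at most $2/m$. Take $z=\sqrt{6\log n}$ and note that $z+\sqrt2\le4\sqrt{\log n}$. With the stated probability, we obtain
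$$
\big|\widehat P(J)^{1/2}-\overline P(J)^{1/2}\big|\le\epsilon\qquad\text{for every interval }J. \tag{A.4}
$$
In particular, $|\widehat P(J)-\overline P(J)|\le2\epsilon\widehat P(J)^{1/2}+\epsilon^2$.

The sets $J_v^\pm=\{y:\pm\psi((y-a)/s)>v\}$ are disjoint intervals, and $\psi((y-a)/s)=\int_0^1(\mathbb I_{J_v^+}-\mathbb I_{J_v^-})(y)\,dv$. Since $2\sqrt2<3$, the first inequality in (A.3) follows. The second follows from $\widehat P(J_v^+\cup J_v^-)^{1/2}\le\overline P(J_v^+\cup J_v^-)^{1/2}+\sqrt2\epsilon$, a consequence of (A.4). □

**Lemma A.2.** *Assume* B1 *to* B3*, $3h_n\le h_0$ and $h_n\in H_n$. Suppose that the list contains a score $\psi$ of type $(\beta,M)$, with $\beta\ne1/2$, and that all earlier scores have the sign property. If $H_n\ne\{h_n\}$, suppose that all scores in the list have it. Put $\bar\beta=\min(\beta,1/2)$ and $\kappa=2/(1+\bar\beta)$.*

*There is $K$, depending only on $\beta$, such that if $KM^3\theta_n(\kappa)\le1$, then with probability at least $1-9n^{-2}$,*
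$$
\sup_S|\widehat g-g|\le13C_g(3h_n)^\eta+KM^3t_n\theta_n(\kappa).
$$

**Proof.** Write $t=t_n$, $p=p_n$, $\theta=\theta_n(\kappa)$ and $b=C_g(3h_n)^\eta$.

*Step 1: an event of high probability.* For large $K$, we have $np\phi(h_n)\ge32\log n$. For each $h$, the balls $B(z,h)$, $z\in S_h$, are disjoint. Hence $|S_{h_n}|\le1/\phi(h_n)\le n$, and there are at most $n^2$ nonempty windows in all. By Lemma A.1, (A.3) holds in all of them, except with probability $4n^{-2}$.

By Chernoff's bounds, except with probability $3n^{-3}$, each window at bandwidth $h_n$ has size $m\ge n\phi(h_n)/2$ and contains at least $pm/4$ indices with $\sigma(X_i)\le t$. For these windows, $m\ge16\log n$ and $\epsilon\le1$. Each of them contains an error $U_i\ge0$ and an error $U_i\le0$, except with conditional probability $2^{1-m}$. All these properties hold together with probability at least $1-9n^{-2}$, and we assume them from now on.

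Fix $x\in S$ and put $G=[g(x)-b,g(x)+b]$. For every index $i$ in a window of $x$ with $h\le h_n$, we have $g(X_i)\in G$. In particular, the initial interval meets $G$. Consider an iteration at which $I$ meets $G$ and
$$
\ell>\ell^*:=\max(12b,\,KM^3t\theta).
$$
For these indices and all allowed $a$ and $s$, we have $|g(X_i)-a|\le\ell+2b\le s$.

*Step 2: some quadruple with $h=h_n$ and score $\psi_H$ or $\psi$ is significant.* Suppose not. Then $|\overline\lambda|\le2\widehat\Delta$ for all these quadruples. One trisection point $a$ is at distance at least $\ell/6$ from $g(x)$. By symmetry we may assume $a<g(x)$, so that $g(X_i)-a\ge\ell/12$ throughout the window.

Let $Q(y)$ be the average over the window of $\mathbb P(|U_i|\le y\mid X_i)$. Applying (A.1), we get $\ell Q(s)/(24s)\le10\epsilon$ for every allowed $s$. Since $Q$ is monotone,
$$
Q(y)\le480\,\epsilon y/\ell\qquad\text{for all }y\ge2\ell . \tag{A.5}
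$$

Now use the score $\psi$ at the smallest allowed scale $s\ge Mt$, and put $\rho=\epsilon s/\ell$. The type condition gives
$$
\overline\lambda\ge\frac p4\cdot\frac{\ell}{12Ms}=\frac{p\epsilon}{48M\rho}. \tag{A.6}
$$
If $\beta>0$, then $|\psi((Y_i-a)/s)|>v$ implies $|U_i|\le2Msv^{-1/\beta}$. By (A.5), the integral in (A.3) is at most
$$
\int_0^1\min\{1,\,960M\rho v^{-1/\beta}\}^{1/2}dv\le C(M\rho)^{\bar\beta},
$$
where $C$ depends only on $\beta\neq1/2$. For $\beta=0$, the final bound is trivial. Moreover, $\epsilon\le\min(1,\rho)\le\rho^{\bar\beta}$.

Comparing (A.6) with $\overline\lambda\le2\widehat\Delta$ yields $p\le CM^2\rho^{1+\bar\beta}$. Therefore, for $K$ large enough,
$$
\ell/s=\epsilon/\rho\le CM^2\epsilon p^{-\kappa/2}\le KM^2\theta/4\le1/4 .
$$
So $s\ne2\ell$, and the minimality of $s$ gives $s<2Mt$. But then $\ell\le KM^3t\theta$, a contradiction.

*Step 3: the next interval meets $G$.* By Step 2, the procedure does not stop. The first significant quadruple has $h\le h_n$, and its score has the sign property. Suppose that $\widehat\lambda>0$, the other case being symmetric. By (A.3), $\overline\lambda>0$. The sign property then excludes $a\ge g(x)+b$, so $I\cap[a,\infty)$ meets $G$.

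Each iteration multiplies $\ell$ by at most $2/3$. We thus reach an interval of length at most $\ell^*$ that meets $G$. It contains $\widehat g(x)$, so $|\widehat g(x)-g(x)|\le b+\ell^*$. □

To construct scores with the sign property, we make a function positive by convolving it, on the logarithmic scale, with a wide kernel. This idea goes back to the theorems of Poincaré and Pólya on positive polynomials; see also Diamond and Essén (1978). We prove the version that we need.

**Lemma A.3.** *Let $\varphi$ be continuous on $(0,\infty)$, with $|\varphi(v)|\le C\min(v,1)$ and a positive limit at infinity. Let $0<\beta<1$, and suppose that*
$$
D_\varphi(\lambda)=\int_0^\infty\varphi(v)v^{-1-\lambda}dv>0\qquad\text{for }0<\lambda\le\beta .
$$
*Then there are $A_0,c_1>0$ such that*
$$
G_A(v):=\mathbb E\varphi(vV_\beta e^{A\mathsf N})\ge c_1\min(v,1)\qquad\text{for all }v>0,\ A\ge A_0 .
$$

**Proof.** We have
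$$
\mathbb E\varphi(vV_\beta)=\beta v^\beta\int_v^\infty\varphi(y)y^{-1-\beta}dy=\beta D_\varphi(\beta)v^\beta+O(v). \tag{A.7}
$$
Thus $\Phi(r)=\mathbb E\varphi(e^rV_\beta)$ is bounded and continuous, has a positive limit at $+\infty$, and is equivalent to a positive multiple of $e^{\beta r}$ at $-\infty$. In particular, $\Phi>0$ outside some interval $[-R,R]$. For $\lambda\in\mathbb R$, set
$$
K_A(\lambda)=\int\Phi^+(r)e^{-\lambda r-r^2/(2A^2)}dr-\int\Phi^-(r)e^{-\lambda r}dr .
$$
This function is continuous in $\lambda$. As $A\to\infty$, it increases to $\int\Phi(r)e^{-\lambda r}dr$. For $0<\lambda<\beta$, Fubini's theorem shows that the limit equals
$$
D_\varphi(\lambda)\,\mathbb EV_\beta^\lambda=\frac{\beta D_\varphi(\lambda)}{\beta-\lambda}, \tag{A.8}
$$
which is positive. For all other $\lambda$, the limit is $+\infty$.

Furthermore, $K_1(\lambda)>0$ for large $|\lambda|$. Indeed, its first integral is at least $ce^{|\lambda|(R+1)}$ and its second is at most $Ce^{|\lambda|R}$. The increasing open sets $\{K_A>0\}$ cover the remaining compact interval. Hence $K_{A_0}>0$ on $\mathbb R$ for some $A_0\ge1$.

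Expanding the Gaussian density gives
$$
G_{A_0}(e^z)\ge\frac{e^{-z^2/(2A_0^2)}}{\sqrt{2\pi}A_0}\,K_{A_0}(-z/A_0^2)>0 .
$$
By (A.7) and dominated convergence, $G_{A_0}(v)/v^\beta$ has a positive limit at $0$, and $G_{A_0}$ has a positive limit at infinity. By continuity, $G_{A_0}(v)\ge2c_1\min(v,1)$ for some $c_1>0$.

Finally, for $A\ge A_0$, we have $G_A(v)=\mathbb EG_{A_0}(v\exp\{(A^2-A_0^2)^{1/2}\mathsf N\})$. Restricting this expectation to $\mathsf N\ge0$ proves the claim. □

**Lemma A.4.** *Let $F_0$ have a Lipschitz density with $f(0)>0$.*

(a) *Suppose that $0<\beta<1$ and $D>0$ on $(0,\beta]$. For all large $A$, the score $\psi_{\beta,A}$ is of type $(\beta,e^{2A^2})$, and every $\psi_{\beta',A}$ with $0<\beta'<\beta$ has the sign property.*

(b) *If $\beta_0<1/2$ and $D'(\beta_0)\ne0$, some score is of type $(\beta_0,M)$ for some $M$.*

**Proof.** Let $L$ be the Lipschitz constant of $f$ and put $\varphi=f(0)-f$. A Lipschitz density vanishes at infinity, so $\varphi$ tends to $f(0)$. Suppose first that $Z$ has a density bounded by $B\ge1$ and that
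$$
\mathbb E\varphi(vZ)\ge c_1\min(v,1)\qquad\text{for all }v>0. \tag{A.9}
$$
Put $\tau_1=\min\{1,f(0)/4\}/B$ and $c_2=\min\{1,c_1/(2L),f(0)/(2L)\}$, and let $0\le r\le c_2\tau_1$. For $\tau\ge\tau_1$, (A.2) gives
$$
\mathbb E\psi_Z(\tau u+r)=\frac1\tau\int_{-r}^r\Big\{f\Big(\frac y\tau\Big)-\mathbb Ef\Big(\frac{Z+y}\tau\Big)\Big\}dy
\ge\frac{2r}{\tau}\Big(\frac{c_1\tau_1}\tau-\frac{2Lr}\tau\Big)\ge0 .
$$
For $\tau\le\tau_1$, it gives
$$
\mathbb E\psi_Z(\tau u+r)\ge\mathbb P(|u|<r/\tau_1)-2Br\ge f(0)r/\tau_1-2Br\ge r .
$$
Consequently, for $R\ge1/(c_2\tau_1)$, the score $\psi_{RZ}$ has the sign property and
$$
\mathbb E\psi_{RZ}(\tau u+r)\ge r/R\qquad\text{for }\tau,r\in[0,1]. \tag{A.10}
$$

(a) By Lemma A.3, $Z=V_\beta e^{A\mathsf N}$ satisfies (A.9), with $c_1$ independent of $A\ge A_0$. Its density is at most $B=\mathbb Ee^{-A\mathsf N}=e^{A^2/2}$. Hence $R=e^{A^2}$ is allowed for large $A$. Also,
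$$
\mathbb P(RZ>y)\le y^{-\beta}\,\mathbb E(Re^{A\mathsf N})^\beta\le(e^{2A^2}/y)^\beta .
$$
This proves the first assertion.

For $\beta'<\beta$, let $T$ equal $1$ with probability $\beta'/\beta$, and have the law of $V_{\beta'}$ otherwise. Comparing the Laplace transforms of the logarithms shows that $V_\beta T$ has the law of $V_{\beta'}$. Thus $\psi_{\beta',A}(y)=\mathbb E\psi_{\beta,A}(y/T)$. Since $T\ge1$, the sign property is inherited.

(b) Put $\varphi_1(v)=\mathbb E\varphi(vV_{\beta_0})$, which is continuous and tends to $f(0)$. Since $D(\beta_0)=0$, the identity (A.7) gives $|\varphi_1(v)|\le C\min(v,1)$. As in (A.8),
$$
D_{\varphi_1}(\lambda)=\frac{\beta_0D(\lambda)}{\beta_0-\lambda}>0\qquad\text{for }0<\lambda<\beta_0 .
$$
The function $D_{\varphi_1}$ is continuous on $(0,1)$, and its value at $\beta_0$ is $-\beta_0D'(\beta_0)>0$. It is therefore positive on $(0,\beta_1]$ for some $\beta_1\in(\beta_0,1)$.

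Apply Lemma A.3 to $\varphi_1$ and $\beta_1$. The variable $Z=V_{\beta_0}V_{\beta_1}e^{A_0\mathsf N}$ satisfies (A.9) and has a bounded density. Since $\mathbb EV_{\beta_1}^{\beta_0}<\infty$, we also have $\mathbb P(Z>y)\le Cy^{-\beta_0}$. By (A.10), $\psi_{RZ}$ is of the required type for large $R$. □

**Proof of Theorem 4.1.** In each case we apply Lemma A.2. Note that $\theta_n(\kappa)$ is nondecreasing in $\kappa$.

(a) Take $\psi=\psi_H$.

(b) By (A.2) and unimodality, every score in the standard list has the sign property. Choose $M\ge4$ with $\mathbb P(|u|<M)\ge2/3$, and let $\tau\le1/M$ and $0<r\le1$. Concavity of the distribution function of $|\tau u|$ gives $\mathbb P(|\tau u|<r)\ge2r/3$. A symmetric unimodal density is at most $1/6$ on $[3,\infty)$, so $\mathbb P(|\tau u-4|<r)\le r/3$. Thus $\psi_4$ is of type $(3/4,M)$, which gives $\kappa=4/3$.

In (c) and (d), if $f(0)=0$, then $\kappa_0=2$ and $\psi_H$ suffices. We therefore assume $f(0)>0$.

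(c) Choose a dyadic rational $\beta\in(0,\beta_0)$ with $\kappa'=2/(1+\beta)<\kappa$. For large $n$, the score $\psi_{\beta,A_n}$ is in the list. By Lemma A.4(a), it is of type $(\beta,M_n)$ with $M_n=e^{2A_n^2}=(\log n)^{o(1)}$, and all earlier scores have the sign property. Since $p_n\le1/\log n$, eventually $M_n^3\theta_n(\kappa')\le\theta_n(\kappa)$.

(d) Use the list $(\psi_H,\psi)$, with $\psi$ chosen as follows. If $\kappa>\kappa_0$, take $\psi_{\beta,A}$ with $\beta$ as in (c) and $A$ large and fixed. If $\kappa=\kappa_0$ and $\beta_0=1/2$, then $D(1/2)>0$, so Lemma A.4(a) applies with some $\beta>1/2$. If $\kappa=\kappa_0$ and $\beta_0<1/2$, use Lemma A.4(b).

In (b) and (d), every score in the list has the sign property, which gives the last assertion. □

We turn to the lower bound and assume the conditions of Theorem 4.2(b). Put
$$
\delta=\delta_n(\kappa_0),\quad h=\delta^{1/\eta},\quad p=h^\gamma,\quad
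\nu=p^{\kappa_0}\delta^{\min(2,\kappa_0\alpha)}=\frac{\log n}{nh^k},\quad w=\frac{\delta}{\sqrt\nu}.
$$
Note that $\nu\to0$. The next lemma finds a scale mixture that carries little information about its centre. For $\beta_0=1/2$, we hide narrow components under a wide one, as Liang and Yuan (2020) did for Gaussian errors. For $\beta_0<1/2$, the zero of $D$ cancels the cusp that small scales would otherwise create.

**Lemma A.5.** *For large $n$, there is a positive random variable $\xi$ such that $\mathbb P(\xi\le t)\ge pt^\alpha/2$ for $t\in(0,1]$, and such that the density $q$ of $\xi u$ satisfies*
$$
\int\big(\sqrt{q(y)}-\sqrt{q(y-r)}\big)^2dy\le C\varepsilon^{c}\nu\qquad\text{for }|r|\le\varepsilon\delta,\ 0<\varepsilon\le1 . \tag{A.11}
$$
*The constants do not depend on $n$ or $\varepsilon$.*

**Proof.** Let $y_0=c_3w$, where $c_3$ is a small constant. For large $n$, $|r|\le y_0$. The function $\sqrt f$ is absolutely continuous, since the Fisher information is finite. For any $\xi>0$, joint convexity of $(\sqrt a-\sqrt b)^2$ and the Cauchy–Schwarz inequality bound the contribution of $|y|>2y_0$ to (A.11) by
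$$
\mathbb E\Big[\frac{r^2}{4\xi^2}\int_{|v|>y_0/\xi}\frac{f'^2}{f}\Big]\le\frac{r^2}{4y_0^2}\int v^2\frac{f'^2}f\le C\varepsilon^2\nu .
$$
In both constructions below, $q\ge c/w$ on $[-2y_0,2y_0]$ if $c_3$ is small. It then suffices to bound
$$
T=w\int_{|y|\le2y_0}\{q(y)-q(y-r)\}^2dy .
$$

*Case $\beta_0<1/2$.* Here $w=p^{-1/(1+\beta_0)}\ge1$. Take $\xi=w\xi_0$, where $\mathbb P(\xi_0\le t)=t^{1+\beta_0}$ on $[0,1]$. Then $\mathbb P(\xi\le t)=pt^{1+\beta_0}\ge pt^\alpha$ for $t\le1$. For $y>0$, the density of $\xi_0u$ is
$$
q_0(y)=(1+\beta_0)\,y^{\beta_0}\int_y^\infty f(v)v^{-1-\beta_0}dv .
$$
If $\beta_0=0$, then $f(0)=0$ and $q_0'(y)=-f(y)/y$ is bounded. If $\beta_0>0$, the equation $D(\beta_0)=0$ gives
$$
q_0(y)=(1+\beta_0)\Big\{\frac{f(0)}{\beta_0}+y^{\beta_0}\int_0^y\frac{f(0)-f(v)}{v^{1+\beta_0}}dv\Big\},
$$
whose derivative is again bounded. In either situation $q_0$ is Lipschitz and $q_0(0)>0$. As $q(y)=q_0(y/w)/w$, we get $T\le Cr^2/w^2\le C\varepsilon^2\nu$.

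*Case $\beta_0=1/2$.* Here $f(0)>0$. Let $\mathbb P(\xi_0\le t)=t^\alpha$ on $[0,1]$, with $\xi_0=1$ if $\alpha=\infty$. Take $\xi=\xi_0$ with probability $p/2$, and $\xi=w$ otherwise.

Both $f$ and $f'$ are square integrable. Hence the $L^2$ distance between the density of $\tau u$ and its translate by $r$ is at most $C\tau^{-1/2}\min(1,|r|/\tau)$. Put $\bar\alpha=\min(\alpha,3/2)$. Minkowski's inequality and (7) give
$$
\|q-q(\cdot-r)\|_2\le C|r|w^{-3/2}+Cp|r|^{\bar\alpha-1/2}.
$$
Since $p^2\delta^{2\bar\alpha}=\nu^{3/2}$, we conclude that $T\le C(\varepsilon^2+\varepsilon^{2\bar\alpha-1})\nu$. □

We next realize this mixture by scale functions of the covariate.

**Lemma A.6.** *There is a random measurable function $\sigma^*\ge0$, independent of the $X_i$ and the $u_i$, with the following properties.*

(a) *With probability tending to one, its realization satisfies*
$$
\mathbb P\big(\sigma^*(X)\le t\mid X\in B(x,\rho)\big)\ge c\min(h,\rho)^\gamma t^\alpha,\qquad x\in S,\quad\rho,t\in(0,1],
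$$
*where $c$ does not depend on $n$.*

(b) *The law of $(X_i,\sigma^*(X_i))_{i\le n}$ is at total variation distance $o(1)$ from that of $(X_i,\xi_i)_{i\le n}$. Here the $\xi_i$ are independent copies of $\xi$, independent of the covariates.*

**Proof.** Under B5(b), let $J=n^3$ and take independent uniform variables $\zeta_0,\dots,\zeta_{J-1}$. Let $\sigma^*(x)$ be the quantile of $\xi$ whose order is the fractional part of $JW(x)+\zeta_{\lfloor JW(x)\rfloor}$, the quantile of order $0$ being $0$. For every realization, the conditional law of $\sigma^*(X)$ on each ball is that of $\xi$, which gives (a). Property (b) holds because the integers $\lfloor JW(X_i)\rfloor$ are distinct with probability at least $1-1/n$.

Now assume B5(a). For each $r=2^{-j}$, $j\ge0$, choose a maximal $r$-separated subset $T_r$ of $S$. By B4, $|T_r|\le Cr^{-k}$. For a dyadic $r_*$, put
$$
E=\bigcup_{r\le r_*}\ \bigcup_{z\in T_r}B(z,r^{1+\gamma/k}).
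$$
Then $\mathbb P(X\in E)\le Cr_*^\gamma\le n^{-2}$ if $r_*$ is small enough. For $x\in S$ and every dyadic $r\le\rho/2$, the ball $B(x,\rho)$ contains some $B(z,r)$ with $z\in T_r$. Therefore
$$
\mathbb P\big(X\in E\cap B(x,\rho)\big)\ge c\min(\rho,r_*)^{k+\gamma}.
$$
Set $\sigma^*=0$ on $E$. This gives the inequality in (a) when $\rho\le r_*$ or $t^\alpha\le r_*^{k+\gamma}$. Up to a constant factor independent of $n$, the remaining cases reduce to finitely many balls $B=B(z,r)$ and finitely many dyadic values of $t$.

Partition $\mathcal H$ into $J$ sets of probability $1/J$. Off $E$, let $\sigma^*$ equal an independent copy of $\xi$ on each set. The mass of $B\cap\{\sigma^*\le t\}$ is bounded below by a random variable with mean $\mathbb P(\xi\le t)\mathbb P(X\in B)$ and variance at most $1/J$. By Chebyshev's inequality, if $J\ge n^3$ is large enough, all these finitely many variables exceed half their means with probability at least $1-1/n$. This proves (a). With probability at least $1-2/n$, the $X_i$ avoid $E$ and fall in distinct sets, which proves (b). □

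**Proof of Theorem 4.2.** (a) Choose $h_n\in H_n$ between $\delta_n(\kappa)^{1/\eta}$ and twice this value. Take $t_n=1$ if $\kappa\alpha\ge2$, and $t_n=K\delta_n(\kappa)$ otherwise. By (6), B3 holds with $p_n=c_0h_n^\gamma t_n^\alpha$ for large $n$. In the first case, $\theta_n(\kappa)\le C\delta_n(\kappa)$. In the second, $\theta_n(\kappa)\le CK^{-\kappa\alpha/2}$, which is small for large $K$. The result follows from (5).

(b) Let $x_1,\dots,x_N$ be a maximal subset of $S$ with mutual distances greater than $\sqrt h$. By B4, $N$ has order $h^{-k/2}$, so $n^{c}\le N\le n$ for large $n$. The balls $B_j=B(x_j,h)$ are then disjoint. For $\omega\in\{0,1\}^N$ and $0<\varepsilon\le1$, define
$$
g_\omega(x)=\varepsilon\max_j\,\omega_j\big(h^\eta-d(x,x_j)^\eta\big)_+,\qquad \sigma=\sigma^*\,\mathbb I_{\cup_jB_j}.
$$
Each $g_\omega$ satisfies the Hölder condition of $\mathcal M$.

We check (6). By B4 and disjointness of the balls $B(x_j,\sqrt h/2)$, a ball $B(x,\rho)$ centred in $S$ meets at most $C(\rho+\sqrt h)^kh^{-k/2}$ of the $B_j$. Their total probability is at most $C(\rho\sqrt h+h)^k$. For a large constant $K$, all $\rho\in[Kh,1]$ and large $n$, the function $\sigma$ thus vanishes on at least half the mass of $B(x,\rho)$. For $\rho<Kh$, we use $\sigma\le\sigma^*$ and Lemma A.6(a). Hence, if $c_0$ is small enough, $(g_\omega,\sigma)\in\mathcal M$ with probability tending to one.

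Give $\omega$ the uniform distribution, independently of everything else. Since $g_\omega(x_j)=\varepsilon\delta\omega_j$, an estimator with uniform error below $\varepsilon\delta/2$ recovers $\omega$. It is enough to show that the probability of recovering $\omega$ tends to zero, uniformly over all procedures.

By Lemma A.6(b), at a cost $o(1)$ we may assume that, given the covariates, the errors in $\cup_jB_j$ are independent with density $q$. All other responses are zero. Since $nh^k/\log n\to\infty$, with probability tending to one every $B_j$ contains at most $Cnh^k$ covariates. Condition on such a design.

The pairs formed by $\omega_j$ and the responses in $B_j$ are independent over $j$. Let $P_{j0}$ and $P_{j1}$ be the two possible laws of these responses. By (A.11), for large $n$,
$$
\int\sqrt{dP_{j0}\,dP_{j1}}\ge\exp(-C\varepsilon^c\nu nh^k)=n^{-C\varepsilon^c}.
$$
By the Cauchy–Schwarz inequality, the Bayes error for $\omega_j$ satisfies
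$$
\frac12\int\min(dP_{j0},dP_{j1})\ge\frac14n^{-2C\varepsilon^c}.
$$
By independence, every procedure recovers $\omega$ with probability at most $\exp(-Nn^{-2C\varepsilon^c}/4)$. This tends to zero for a sufficiently small fixed $\varepsilon$. □
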